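# The Price of Importance-Based Layer Pruning in Nonconvex Federated Learning with Stateless Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning clients can save upload energy by omitting the layers with the smallest gradient norms. The FLEAT framework states that this preserves the $O(\varepsilon^{-4})$ cost of finding an $\varepsilon$-stationary point. We study the best cost that any server can achieve. Clients are stateless, rank layers at the model they receive, and return only a mask and a masked update. Losses are $L$-smooth and nonnegative, the initial loss is at most $\Delta$, and gradient variance is at most $\sigma^2$. Given a wide protected layer and prunable layers of at least logarithmic width, we prove that for small $\varepsilon$ every server needs either $\Omega(\sigma^2L^3\Delta^3\varepsilon^{-8})$ stochastic gradients or $\Omega(L\Delta\varepsilon^{-2})$ unpruned uploads. This holds with two clients and any number of local steps. Conversely, if each mask keeps a fixed fraction above one half of the importance mass, a new server succeeds from pruned uploads alone, with no bound on heterogeneity. Its gradient count matches the lower bound up to logarithms and a polynomial in the numbers of clients and prunable parameters.**

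***Index Terms*—Federated Learning (FL), Layer Pruning, Oracle Complexity, Energy-Accuracy Trade-off**

## I. Introduction

An edge device in federated learning (FL) spends energy on computing gradients and on uploading updates. FLEAT, by Dogani et al. [1], tunes both costs. Each client ranks its layers by gradient norm, trains the full model for several steps, and leaves the low-ranked layers out of its upload. The omitted updates are discarded. Corollary 1 of [1] states that the average squared gradient norm over $R$ rounds is $O(R^{-1/2})$, as for uncompressed stochastic gradient descent (SGD).

**Challenges:** Averaging greedily sparsified gradients can fail on heterogeneous data [3], but this concerns one aggregation rule. A server could also remember old uploads, change batch sizes and local steps, probe clients at selected models, or occasionally turn pruning off. A limit on pruning must cover all of these options. The standard lower bounds for compressed SGD [8], [9] leave the leading $\varepsilon^{-4}$ term unchanged.

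**Our Proposal:** We fix the client procedure and optimize over all servers. We count stochastic gradients and unpruned uploads separately.

**Our Contribution.** We prove a lower bound with accuracy exponent 8 and give a server with the same exponent. To our knowledge, neither bound was previously known.

**Our findings.** In the model of Section III, and with the layer widths of Theorem 1 for the lower bounds:

- *Computation versus communication.* A server that uses $o(\varepsilon^{-8})$ gradients needs, up to a constant, as many unpruned uploads as mini-batch SGD without pruning.
- *Convergence rate.* If every upload is pruned and work per round is bounded, no server has a dimension-free rate better than $R^{-1/4}$. Changing the aggregation rule therefore cannot deliver the rate stated in [1].
- *Attainability.* If masks keep a fixed fraction above one half of the importance mass, a server that may enlarge batches reaches any accuracy without error feedback. For two clients and prunable layers of logarithmic width, its cost is optimal up to logarithms.

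## II. Related Work

**Layer pruning and biased compression.** Layer-wise upload pruning appears in FedLP [2], and FLEAT [1] couples it with local-step tuning. Beznosikov et al. [3] show that averaging Top-1 gradients can diverge. Ajalloeian and Stich [4] bound the error of SGD with biased gradients. These results concern specific update rules.

**Corrected compression.** Error feedback [5] stores what was omitted, and with momentum it attains the $\varepsilon^{-4}$ rate [6]. CAFe [7] lets stateless clients subtract the previous aggregate before compressing, and converges under a gradient dissimilarity bound. Both approaches change the client.

**Lower bounds.** Huang et al. [8] prove the bound $\Omega(\sqrt{L\Delta\sigma^2/(KR)}+L\Delta/(\delta R))$ on the squared gradient norm for zero-respecting methods with $K$ workers and $\delta$-contractive compressors. They nearly attain it; see also [9]. Their workers may choose which vector to compress.

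**Techniques that we borrow.** Hidden random directions, smooth thresholds and soft projections come from Carmon et al. [10]. Bernoulli gradient noise is used by Arjevani et al. [11]. Splitting a hard function so that neither client can progress alone follows Arjevani and Shamir [12]. Our divergence estimate resembles those for noisy function-value oracles [13].

**Positioning and key distinctions.** Our lower bound uses the client's own ranking to hide information, and it replaces the usual chain of hidden directions by a cycle of independent ones. Table I compares the settings.

TABLE I. POSITIONING SUMMARY

| Work | Vector compressed | Server | Gradient cost |
|---|---|---|---|
| Biased SGD [3], [4] | raw gradient | fixed rule | may not converge |
| Error feedback [6] | corrected gradient | fixed rule | $O(\varepsilon^{-4})$ |
| Huang et al. [8] | chosen by the method | zero-respecting | exponent 4 |
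| FLEAT [1] | raw update | fixed rule | $O(\varepsilon^{-4})$ stated |
| Theorems 1 and 2 | raw update | arbitrary | exponent 8 |

## III. System Model

### A. Entities and Assumptions

There are $K$ clients with losses $f_k$, and $F=\frac1K\sum_k f_k$. The model consists of *protected* layers, which are always uploaded, and $n\ge2$ *prunable* layers with $d$ parameters in total. In [1] the first and last layers are protected.

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2 (Nonnegative losses).** Each $f_k\ge0$, and $F(0)\le\Delta$.

**Assumption 3 (Bounded variance).** A *sample* of client $k$ at $w$ is a freshly drawn vector $g$ with $\mathbb Eg=\nabla f_k(w)$ and $\mathbb E\|g-\nabla f_k(w)\|^2\le\sigma^2$.

The server *succeeds* if it outputs $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$.

### B. Request Protocol

A *request* names a client, a model $w$, batch sizes $B_0,B\ge1$, a step count $\tau\ge1$, a step size $0<\eta\le1/L$, and a mask rule. The client follows the order of [1, Alg. 3]:

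1. It averages $B_0$ samples at $w$ to obtain $\hat g$. The *score* of a layer is its share of $\|\hat g\|^2$.
2. It runs $\tau$ SGD steps on the full model, each with $B$ fresh samples.
3. It returns the mask and the change of each layer that the mask keeps.

The server may be randomized and may choose each request from all earlier responses. A synchronous round is a special case with $K$ requests.

### C. Mask Rules and Costs

A *full* request keeps all layers. In a *pruned* request, the mask depends only on the ordering of the prunable layers by score, with ties broken by index, and it omits the lowest one. It may omit others too. For equal-sized prunable layers, [1, Alg. 1] is such a rule whenever its budget allows at least one layer.

A rule has *coverage* $\gamma$ if the kept scores always sum to at least $\gamma$. Omitting only the lowest layer gives coverage $1-1/n$.

The rule of [1] has coverage $2/3$ when it targets exactly $j\le n/3$ equal-sized layers and there are no residual-block constraints. Indeed, each omitted layer blocks at most two neighbors, so the $i$-th omitted layer has rank at most $3i-2$. Its score is thus at most the mean of the scores of ranks $3i-2$, $3i-1$ and $3i$.

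A request costs $B_0+\tau B$ samples. A server has *budget* $(N,Q)$ if it never uses more than $N$ samples or $Q$ full requests.

## IV. Lower Bound for Every Server

### A. Overview and Statement

Put
$$\Lambda=\frac{\sigma^2L^3\Delta^3}{\varepsilon^8}.$$
In this section and Appendix A, constants depend only on $n$.

**Theorem 1** (Lower Bound)**.** *There are $c,C>0$ with the following property. Let $\varepsilon^2\le c\min\{\sigma^2,L\Delta\}$ and let $m\ge C\log\Lambda$ be an integer. Suppose that each prunable layer has at least $2m+1$ parameters and that some protected layer has at least $mL\Delta/\varepsilon^2$. For every server with budget*
$$N\le c\,m\Lambda,\qquad Q\le c\,L\Delta/\varepsilon^2,$$
*there is a two-client instance satisfying Assumptions 1–3 on which it succeeds with probability at most $1/4$.*

*Proof Sketch.* The instance hides $T\asymp L\Delta/\varepsilon^2$ random keys, and a stationary point must be aligned with a third of them. Client 2 reveals a key only at points already aligned with it. Client 1's gradient points toward keys, but in a layer that it ranks last, because the other prunable layers carry a steeper slope.

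A nonnegative loss can sustain a slope of order $\varepsilon$ over a distance of order $\Delta/\varepsilon$. The key-dependent term has height of order $\varepsilon^2/L$ and fades out over that distance. It therefore changes the uploaded gradients by only $O(\varepsilon^3/(L\Delta))$. Finding one key then takes $\Omega(m\sigma^2L^2\Delta^2/\varepsilon^6)$ samples. Appendix A gives the complete proof. □

### B. The Hard Instance

We work in normalized units and rescale at the end. Let $T$ be a sufficiently large even integer.

*1) Coordinates and keys:* The wide protected layer contains $x_1,\dots,x_T\in\mathbb R^m$. One prunable layer, called *hidden*, contains $t\in\mathbb R$ and $y_0,y_1\in\mathbb R^m$. Let $r$ be the sum of the first coordinates of the other prunable layers, divided by $\sqrt{n-1}$. The losses depend only on $(x,t,y,r)$.

The keys $\theta_1,\dots,\theta_T$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. Define
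$$\rho(v)=\sqrt{1+\|v\|^2},\qquad \varphi(v)=\nabla\rho(v)=v/\rho(v),$$
$$\alpha_j=\langle\theta_j,\varphi(y_{j\bmod2})\rangle,\qquad \beta_j=\langle\theta_j,\varphi(x_j)\rangle .$$
The alignments $\alpha_j$ and $\beta_j$ lie in $(-1,1)$.

*2) Scalar functions:* Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Fix a smooth $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Put
$$b_j(t)=\sum_{i\in\mathbb Z}b(t-j-iT),\qquad \bar b=\frac1T\int b\le\frac{3}{2T}.$$
Near any $t$, at most two of the $b_j$ are nonzero, and their indices have opposite parity.

Let $S_j$ be the $T$-periodic function with $S_j'=b_j-\bar b$ and minimum $0$. Then $0\le S_j\le3/2$. With $A=12\|b'\|_\infty+2$, set
$$U(r)=1-\Psi(r/T),\qquad W(t)=A\sin2\pi t,\qquad u=\sum_j b_j(t)\alpha_j,$$
$$V=\sum_jV_j,\qquad V_j=b_j(t)\Psi(\alpha_j)(1+\beta_j)+A\,S_j(t)\Psi(\beta_j).$$
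Let $H\ge1$ be an absolute constant that bounds $\|\nabla_{t,y}(W-2Uu)\|$. Put $G=2\sqrt nH$ and
$$D(r)=G\int_r^\infty\min\{1,(T+1-s)_+\}\,ds .$$
Thus $D'\le0$ everywhere, and $D'=-G$ on $(-\infty,T]$.

*3) Losses:* With $\Sigma=\rho(y_0)+\rho(y_1)+\sum_j\rho(x_j)$, define
$$f_1=D(r)+W(t)-2U(r)u,$$
$$f_2=2G\rho(r)-D(r)-W(t)+2\Sigma-2V .$$
Their average is
$$F=G\rho(r)+\Sigma-U(r)u-V. \tag{1}$$

*4) Samples:* Fix $\sigma_0\ge\sqrt2\,G$ and put $q=G^2/\sigma_0^2\le1/2$. Samples are exact gradients, with one exception. When $r<T$, client 1 replaces $\partial_rf_1$ by
$$-\frac G2-\frac{G}{2q}Z,\qquad Z\sim\mathrm{Bernoulli}\big(q(1+\omega)\big),\qquad \omega=\frac{4U'(r)u}{G}. \tag{2}$$
We call $Z$ the *bit* of the sample. Since $|u|\le2$, we have $|\omega|\le C_1/T\le1$ for a constant $C_1$.

### C. Properties of the Instance

The following lemmas hold for every choice of keys. Their proofs are in Appendix A.

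**Lemma 1** (Admissibility)**.** *There are constants $L_0,C_0\ge1$ such that each $f_k$ is $L_0$-smooth and $f_k(0)-\inf f_k\le C_0T$. Samples are unbiased and have variance at most $\sigma_0^2/2$.*

**Lemma 2** (Stationarity Requires Many Keys)**.** *If $\|\nabla F(w)\|\le1/20$, then $\beta_j>1/8$ for at least $T/3$ indices $j$.*

A request to client 1 *touches* $j$ if its initial value of $t$ is within distance $7/4$ of $j+T\mathbb Z$. A request touches at most four indices.

**Lemma 3** (Limited Leakage)**.** *Consider a request to client 1 with $\eta\le1/L_0$.*

*(a) The conditional law of each bit, and the response as a function of the bits, do not depend on untouched keys.*

*(b) If the request is pruned, then its bits determine its response, without reference to any key. Whether a sample uses a bit is determined in the same way by the earlier bits.*

**Remark 1** (Reported Scores)**.** Clients in [1] also upload their kept score mass, and [1, Eq. (7)] computes scores from one mini-batch, which is one sample here. Theorem 1 remains true if all scores are revealed whenever $B_0=1$, provided the hidden layer has one spare coordinate. See Appendix A-E.

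## V. A Server with the Same Exponent

### A. Overview and Structure

The server can estimate a derivative that it never receives. It takes two nearby models $z$ and $z+he$ and moves them downhill together, using only layers reported at both. The change in their loss difference is then observable. A nonnegative loss cannot decrease forever, so the pair reaches points of small gradient, where that difference is small. The accumulated changes thus reveal the initial difference.

Fix a mask rule of coverage $\gamma>1/2$. Put $\kappa=2\gamma-1$ and $M=\lceil4/\kappa\rceil$. In this section and Appendix B, constants depend only on $\gamma$.

A *probe* at $z$ is a request with $\tau=1$ and $B_0=B$. For a client with loss $f$, it yields a mask $P$, viewed as a projection, and the vector $P(\nabla f(z)+\xi)$. The noise $\xi$ is centered and independent of $P$, with $\mathbb E\|\xi\|^2\le\sigma^2/B$.

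**Algorithm 1** Pair transport

*Input:* a client with loss $f$, a model $w$, a unit vector $e$, a bound $\Phi\ge f(w)$, and an accuracy $a\le\sqrt{L\Phi}$.

1. Set $h=a/L$, $\lambda=a^2/(L^2\Phi)$, $\ell=\lceil L^2\Phi^2/a^4\rceil$, $B=1+\lfloor\sigma^2/a^2\rfloor$ and $z_0=w$.
2. For $i=0,\dots,\ell-1$:
   - Make $M$ preliminary probes at $z_i$.
   - Probe once more at $z_i$ and once at $z_i+he$, obtaining vectors $p_i$ and $p_i'$.
   - Let $\Pi_i$ project onto the layers kept by both of these probes and by at least one preliminary probe.
   - On each such layer, let $v_i$ be the value from the first preliminary probe that kept it. Set $v_i=0$ elsewhere.
   - Set $Y_i=\langle v_i,p_i'-p_i\rangle$ and $z_{i+1}=z_i-\lambda v_i$.
3. Draw $J$ uniformly from $\{0,\dots,\ell-1\}$ and return $X=(\lambda/h)\sum_{i<J}Y_i$.

### B. Upper Bound on the Sample Cost

**Lemma 4** (Recovering a Derivative)**.** *Algorithm 1 uses $O\big((1+\sigma^2/a^2)L^2\Phi^2/a^4\big)$ samples and satisfies $\mathbb E|X-\langle\nabla f(w),e\rangle|\le C_\gamma a$, for a constant $C_\gamma\ge1$.*

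**Theorem 2** (Upper Bound)**.** *Let Assumptions 1–3 hold and let $\varepsilon^2\le L\Delta$. For any mask rule of coverage $\gamma>1/2$, there is a server that uses this rule in every request, succeeds with probability at least $2/3$, and draws*
$$O\!\left(K^3d^4\,\frac{(\sigma^2+\varepsilon^2)L^3\Delta^3}{\varepsilon^8}\,\log\frac{2KdL\Delta}{\varepsilon^2}\right)$$
*samples. The bound does not depend on the sizes of the protected layers.*

*Proof Sketch.* Apply Lemma 4 to each prunable coordinate with $a\asymp\varepsilon/\sqrt d$, and run inexact gradient descent. Appendix B gives complete proofs of both statements. □

## VI. Implications for Accuracy and Energy

**Corollary 1** (Optimal Exponent)**.** *Fix $K=2$, $n\ge3$ and a pruning rule of coverage above $1/2$. In the setting of Theorem 1, let $m=\lceil C\log\Lambda\rceil$ and let each prunable layer have $2m+1$ parameters. If all requests use this rule, the least sample budget that guarantees success with probability $2/3$ is $\Lambda$, up to factors polynomial in $\log\Lambda$.*

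*Proof.* Combine Theorems 1 and 2, using $d=O(\log\Lambda)$. □

**Corollary 2** (Nonconvex Rate)**.** *Fix $n$ and $L,\Delta,\sigma,\bar N>0$. Suppose that a server prunes every upload, draws at most $\bar N$ samples per round, and produces models $w_1,\dots,w_R$. For every large $R$, there is a two-client instance, with layer widths depending on $R$, on which*
$$\frac1R\sum_{i=1}^R\mathbb E\|\nabla F(w_i)\|^2=\Omega\!\left(\Big(\frac{\sigma^2L^3\Delta^3}{\bar NR}\Big)^{1/4}\right).$$

*Proof.* Choose $\varepsilon$ so that $c\Lambda=\bar NR$. Apply Theorem 1 to the server that outputs a uniformly random $w_i$. The left side is at least $3\varepsilon^2/4$. □

The constants in [1, Cor. 1] may depend on the variance and on the omitted gradient energy. Both are $O(\sigma^2)$ on our instances. Indeed, after rescaling, $\nabla f_1$ and the prunable part of $\nabla f_2$ have norm $O(\varepsilon)$.

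For energy, suppose that a sample costs at least $E_{\rm s}$ and a full upload at least $E_{\rm f}$. In the setting of Theorem 1, any hard energy budget that guarantees success with probability $2/3$ is at least
$$c\min\{E_{\rm s}\,m\Lambda,\;E_{\rm f}\,L\Delta/\varepsilon^2\}.$$
For two clients, unpruned mini-batch SGD needs only $O(L\Delta/\varepsilon^2)$ uploads and $O(\sigma^2L\Delta/\varepsilon^4)$ samples [14]. In the worst case, reducing its full uploads by more than a constant factor squares the dependence of computation on $1/\varepsilon$.

## VII. Conclusion

For the stateless clients studied here, importance-based pruning raises the worst-case accuracy exponent from 4 to 8. The lower bound covers every aggregation rule and every server-chosen schedule of local steps. The matching server is a theoretical construction, and its constants are large.

The dependence on the number of prunable parameters remains open, as does the optimal cost at coverage $1/2$ or below. Our model also excludes controllers that read loss values, scores computed from the accumulated update, and exact reports of large-batch scores.

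## References

[1] J. Dogani, R. Namvar, M. Khodarahmi, F. Khunjush, and N. Laoutaris, "FLEAT: Energy-accuracy trade-off in federated learning over heterogeneous edge devices."

[2] Z. Zhu, Y. Shi, J. Luo, F. Wang, C. Peng, P. Fan, and K. B. Letaief, "FedLP: Layer-wise pruning mechanism for communication-computation efficient federated learning," in *IEEE ICC*, 2023.

[3] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *JMLR*, vol. 24, 2023.

[4] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[5] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *NeurIPS*, 2018.

[6] I. Fatkhullin, A. Tyurin, and P. Richtárik, "Momentum provably improves error feedback!" in *NeurIPS*, 2023.

[7] T. Ortega, C.-Y. Huang, X. Li, and H. Jafarkhani, "Communication compression for distributed learning without control variates," arXiv:2412.04538.

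[8] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," in *NeurIPS*, 2022.

[9] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[13] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *COLT*, 2013.

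[14] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

## Appendix A. Proofs for the Lower Bound

### A. Proof of Lemma 1

*Smoothness.* The function $\rho(v)$ is the Euclidean norm of $(1,v)$. Its first three derivatives are therefore bounded in operator norm, independently of the dimension. Hence $\alpha_j$ and $\beta_j$ have bounded first and second derivatives, and $\Sigma$ has a bounded block-diagonal Hessian.

The sums $Uu$ and $\sum_jb_j\Psi(\alpha_j)(1+\beta_j)$ have at most two nonzero terms locally, so their Hessians are bounded. For $\sum_jS_j(t)\Psi(\beta_j)$:

- the $tt$ entry is $\sum_jb_j'\Psi(\beta_j)$, which has at most two nonzero terms;
- the $xx$ block is block diagonal with bounded blocks;
- the $tx$ block has squared norm $O(\sum_j(b_j-\bar b)^2)=O(2+T\bar b^2)=O(1)$.

The remaining terms $D$, $W$ and $G\rho(r)$ have $O(1)$-Lipschitz derivatives.

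*Initial gap.* We have $0\le D(r)\le G(T+1+|r|)$, so $2G\rho(r)-D(r)\ge-G(T+1)$. Also $|u|\le2$, $|W|\le A$ and $0\le V\le4+3AT/2$, while $\Sigma$ is minimized at $0$. These bounds give $f_k(0)-\inf f_k=O(T)$.

*Samples.* The mean of (2) is $-G-2U'u=\partial_rf_1$. Its variance is at most $(G/2q)^2\cdot2q=\sigma_0^2/2$. □

### B. Proof of Lemma 2

We first show that, for a unit vector $\theta$ and a scalar $\lambda\ge1$,
$$\|\varphi(v)-\lambda\nabla\varphi(v)\theta\|\le\tfrac1{20}\quad\Longrightarrow\quad\langle\theta,\varphi(v)\rangle\ge\tfrac14. \tag{3}$$
Write $\alpha=\langle\theta,\varphi\rangle$ and $\mu=\lambda/\rho$. Since $\nabla\varphi=(I-\varphi\varphi^\top)/\rho$, the vector on the left is $E=(1+\mu\alpha)\varphi-\mu\theta$. Thus
$$\alpha-\mu(1-\alpha^2)=\langle E,\theta\rangle\ge-1/20,$$
and in particular $\alpha\ge-1/20$.

Suppose that $\alpha<1/4$. Then $\frac{15}{16}\mu<0.3$, so $\mu<0.32$ and $\rho>3$. It follows that $\|\varphi\|=\sqrt{1-\rho^{-2}}>0.9$. Hence $\|E\|\ge0.984\cdot0.9-0.32>1/20$, a contradiction. This proves (3).

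Now let $\|\nabla F(w)\|\le1/20$. If $r\ge T/8$, then for large $T$ equation (1) gives
$$\partial_rF\ge G/\sqrt2-2\|\Psi'\|_\infty/T>1/20.$$
So $r<T/8$ and $U(r)=1$.

Choose $j$ with $t$ within $1/2$ of $j+T\mathbb Z$. Then $b_j(t)=1$, and $b_i(t)=0$ for every other $i$ of the same parity. For $y=y_{j\bmod2}$,
$$\nabla_yF=\varphi(y)-\big[1+\Psi'(\alpha_j)(1+\beta_j)\big]\nabla\varphi(y)\theta_j .$$
By (3), $\Psi(\alpha_j)=1$. Consequently
$$\nabla_{x_j}F=\varphi(x_j)-\big[1+AS_j(t)\Psi'(\beta_j)\big]\nabla\varphi(x_j)\theta_j,$$
and (3) gives $\Psi(\beta_j)=1$.

If fewer than $T/3$ indices have $\beta_i>1/8$, then
$$\begin{aligned}-\partial_tF&=\sum_ib_i'\big[\alpha_i+\Psi(\alpha_i)(1+\beta_i)\big]+A\sum_i(b_i-\bar b)\Psi(\beta_i)\\&\ge-6\|b'\|_\infty+A(1-\bar bT/3)\ge1.\end{aligned}$$
This contradicts $\|\nabla F(w)\|\le1/20$. □

### C. Proof of Lemma 3

(a) We have $|\partial_t(2Uu)|\le4\|b'\|_\infty<2\pi A$. So $\partial_tf_1$ is positive for $t\in\mathbb Z$ and negative for $t\in\mathbb Z+\frac12$, whatever the other coordinates are.

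The $t$ component of a sample is exact. With the other coordinates fixed, the map $t\mapsto t-\eta\,\partial_tf_1$ is nondecreasing, because $\eta\le1/L_0$. A step therefore cannot cross an integer upward or a point of $\mathbb Z+\frac12$ downward. Hence $t$ stays within distance $1$ of its initial value. For an untouched $j$, both $b_j$ and $b_j'$ vanish along the whole trajectory, so $\theta_j$ enters no sample.

(b) Every sample has a nonpositive $r$ component, so $r$ never decreases. If initially $r\ge T$, then $U=U'=0$ throughout. The request then involves no keys and no bits.

Suppose that initially $r<T$. By (2), the $r$ component of $\hat g$ is at most $-G/2$ for every batch size. The non-hidden prunable layers of $\hat g$ thus have equal norms of at least $G/(2\sqrt{n-1})>H$. The hidden layer has norm at most $H$. So the ordering is fixed, and the hidden layer is omitted.

Outside the hidden layer, the model moves only in the $r$ direction. Its increments are given by the bits while $r<T$, and by $D'(r)$ afterward. This determines both the response and the samples that use bits. □

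### D. Proof of Theorem 1

*1) Scaling:* Put $s=20\varepsilon L_0/L$ and use the losses
$$\tilde f_k(w)=20\varepsilon s\,\big(f_k(w/s)-\inf f_k\big),$$
with samples multiplied by $20\varepsilon$. Let $\sigma_0=\sigma/(20\varepsilon)$, and let $T$ be the largest even integer not exceeding $L\Delta/(400L_0C_0\varepsilon^2)$.

For small $c$, the integer $T$ is large enough and $\sigma_0\ge\sqrt2G$. The coordinates fit in the layers, and Lemma 1 gives Assumptions 1–3. In normalized units, step sizes are at most $1/L_0$ and success means $\|\nabla F\|\le1/20$.

Set
$$N_0=\frac{mT^2}{40000\,C_1^2\,q}.$$
Then $N_0T\asymp m\sigma_0^2T^3\asymp m\Lambda$. For small $c$ and large $C$, the hypotheses therefore imply
$$N\le\frac{N_0T}{48},\qquad Q\le\frac T{48},\qquad 2(N+1)\le e^{m/256},\qquad m\ge10^4. \tag{4}$$

*2) Counting keys:* A *test point* is the server's output or a point at which client 2 draws a sample. There are at most $N+1$ test points. Call $j$ *found* if $\alpha_j>1/8$ or $\beta_j>1/8$ at some test point.

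Call $j$ *neglected* if no full request touches it and the pruned requests that touch it draw at most $N_0$ samples in total. By (4), at most $4Q+4N/N_0\le T/6$ indices are not neglected. By Lemma 2, success therefore requires at least $T/6$ indices that are both found and neglected.

We will prove that, for each $j$,
$$\Pr[j\text{ is found and neglected}]\le1/24. \tag{5}$$
Markov's inequality then bounds the success probability by $1/4$ on average over the keys, and hence for some fixed keys.

*3) A modified execution:* Fix $j$. Condition on the server's randomness and on all keys except $\theta_j$. Modify the execution in two ways:

- delete $V_j$ from $f_2$;
- halt without output before any request that would exceed the budget or make $j$ non-neglected.

Couple the two executions by generating their bits from the same uniform variables. The gradient of $V_j$ vanishes wherever $\alpha_j\le1/8$ and $\beta_j\le1/8$. Unless the modified execution halts first, the two thus agree up to and including the choice of the first test point at which $j$ is found. If $j$ is neglected in the original execution, no such halt occurs. It suffices to bound the probability that the modified execution finds $j$.

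Let $\mathbf Z$ be the sequence of bits in the modified execution. Client 2 no longer depends on $\theta_j$. Lemma 3(a) covers requests to client 1 that do not touch $j$. Those that do touch $j$ are pruned, and Lemma 3(b) covers them. By induction, all requests, responses and test points are functions of $\mathbf Z$ alone.

*4) Change of measure:* Let $\mathbb P$ be the law of $(\theta_j,\mathbf Z)$. Define $\mathbb P_0$ by giving success probability $q$ to every bit in a request that touches $j$. All other bits keep their conditional laws, which do not involve $\theta_j$. Under $\mathbb P_0$, the test points are therefore independent of $\theta_j$.

Hoeffding's inequality gives $\Pr[\langle\theta_j,v\rangle>1/8]\le e^{-m/128}$ for each fixed $v$ with $\|v\|\le1$. By (4),
$$\mathbb P_0[j\text{ found}]\le2(N+1)e^{-m/128}\le e^{-m/256}.$$

The two laws differ in at most $N_0$ bits. By (2), each contributes conditional relative entropy at most
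$$\frac{(q\omega)^2}{q(1-q)}\le\frac{2qC_1^2}{T^2}.$$
The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le m/20000$.

For any event $\mathcal E$, data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2$. Hence
$$\mathbb P[j\text{ found}]\le\frac{256}{m}\Big(\frac m{20000}+\log2\Big)<\frac1{24}.$$
This proves (5) and the theorem. □

### E. Proof of Remark 1

In the spare coordinate, give each sample of client 1 the value $\pm(H^2-\|\nabla_{t,y}f_1\|^2)^{1/2}$, with an independent uniform sign. No loss depends on this coordinate. Samples remain unbiased, and their variance grows by at most $H^2\le\sigma_0^2/2$.

The hidden layer of each such sample now has norm exactly $H$, and that of any average has norm at most $H$. The scores of a single sample of client 1 are thus determined by $r$ and its bit, if it has one. After conditioning on the signs, Lemma 3 holds with these scores included in the response. Client 2's scores are functions of its gradient at a test point. The proof of Theorem 1 is otherwise unchanged. □

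## Appendix B. Proofs for the Upper Bound

### A. Proof of Lemma 4

Write $g_i=\nabla f(z_i)$ and $g_i'=\nabla f(z_i+he)$, so that $\|g_i'-g_i\|\le a$.

*1) Common coverage:* Condition on the history up to $z_i$ and drop the index. Consider a probe at $z$ or $z+he$ with mask $P$. Its score gradient is $g+\delta$, where $\mathbb E\|\delta\|^2\le2a^2$. Coverage gives
$$\|(I-P)g\|\le\sqrt{1-\gamma}\,\|g+\delta\|+\|\delta\|\le\sqrt{1-\gamma}\,\|g\|+2\|\delta\|.$$
Using $(x+y)^2\le(1+\kappa/4)x^2+(1+4/\kappa)y^2$, we obtain
$$\mathbb E\|(I-P)g\|^2\le(1-\gamma+\kappa/8)\|g\|^2+40a^2/\kappa .$$

A layer outside $\Pi$ is either omitted by one of the last two probes, or kept by the last probe at $z$ and omitted by all preliminary probes. If a probe at $z$ keeps the layer with probability $\chi$, the second event has probability $\chi(1-\chi)^M\le1/(M+1)\le\kappa/4$. Since $1-2(1-\gamma)=\kappa$,
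$$\mathbb E\|\Pi g\|^2\ge\frac\kappa2\|g\|^2-\frac{80a^2}{\kappa}. \tag{6}$$

*2) Descent:* Given the history and the masks of step $i$, the vector $v_i-\Pi_ig_i$ is centered and has second moment at most $Ma^2$. Smoothness and $\lambda\le1/L$ yield
$$\mathbb Ef(z_{i+1})\le\mathbb Ef(z_i)-\frac\lambda2\,\mathbb E\|\Pi_ig_i\|^2+\frac\lambda2Ma^2 .$$
The parameters satisfy $\Phi\le\lambda\ell a^2\le2\Phi$. Summing and using $f\ge0$ gives
$$\lambda\sum_i\mathbb E\|\Pi_ig_i\|^2\le2(M+1)\Phi,\qquad \lambda\sum_i\mathbb E\|v_i\|^2\le(4M+2)\Phi. \tag{7}$$
Divide the first inequality by $\lambda\ell$ and apply (6). This gives $\mathbb E\|g_J\|^2=O(a^2)$.

*3) Transport:* Define $\psi(z)=(f(z+he)-f(z))/h$. Then
$$|\psi(z)-\langle\nabla f(z),e\rangle|\le a/2, \tag{8}$$
so $\mathbb E|\psi(z_J)|=O(a)$. Moreover, $\nabla\psi$ is $(2L/h)$-Lipschitz and $\nabla\psi(z_i)=(g_i'-g_i)/h$.

Let $\xi_i$ and $\xi_i'$ be the noises of the last two probes. Both probes keep the support of $v_i$, so
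$$Y_i=h\langle v_i,\nabla\psi(z_i)\rangle+\langle v_i,\xi_i'-\xi_i\rangle .$$
Taylor's inequality and telescoping now give
$$X=\psi(w)-\psi(z_J)+\mathcal R+\frac\lambda h\sum_{i<J}\langle v_i,\xi_i'-\xi_i\rangle,\qquad|\mathcal R|\le\frac{L\lambda^2}{h}\sum_i\|v_i\|^2 .$$
By (7), $\mathbb E|\mathcal R|=O(L\lambda\Phi/h)=O(a)$.

Given the history, $\xi_i$ and $\xi_i'$ are centered and independent of each other and of $v_i$. The terms of the noise sum are thus martingale differences, and $J$ is independent of them. The second moment of the noise term is at most
$$\frac{2a^2\lambda^2}{h^2}\sum_i\mathbb E\|v_i\|^2=O(L^2\lambda\Phi)=O(a^2).$$
Together with (8) at $z=w$, these bounds prove the error estimate. The algorithm draws $2B(M+2)\ell$ samples, which gives the stated cost. □

### B. Proof of Theorem 2

*1) Estimating a gradient:* Put $R=\lceil11L\Delta/\varepsilon^2\rceil+1$. Suppose that $F(w)\le\Delta$. Nonnegativity gives $f_k(w)\le K\Delta$ for every client.

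For each client and each prunable coordinate, run Algorithm 1 with $\Phi=K\Delta$ and $a=\varepsilon/(32C_\gamma\sqrt d)$. By Markov's inequality, its error exceeds $\varepsilon/(8\sqrt d)$ with probability at most $1/4$. Taking the median of $O(\log(RKd))$ independent runs reduces this probability to $1/(6RKd)$.

For the protected layers, make one probe per client with $B=1+\lfloor384RK\sigma^2/\varepsilon^2\rfloor$. Its error exceeds $\varepsilon/8$ with probability at most $1/(6RK)$.

Averaging over clients gives a vector $\tilde g$ with $\|\tilde g-\nabla F(w)\|\le\varepsilon/4$, except with probability at most $1/(3R)$.

*2) Outer iteration:* Start at $w=0$ and perform at most $R$ iterations. If $\|\tilde g\|\le3\varepsilon/4$, output $w$. Otherwise replace $w$ by $w-\tilde g/L$.

When the estimate is accurate, an output satisfies $\|\nabla F(w)\|\le\varepsilon$, and a step decreases $F$ by at least
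$$\frac1L\Big(\frac{\|\tilde g\|^2}{2}-\frac{\varepsilon\|\tilde g\|}{4}\Big)\ge\frac{\|\tilde g\|^2}{6L}\ge\frac{3\varepsilon^2}{32L}.$$
Thus $F(w)\le\Delta$ holds until the first inaccurate estimate. By a union bound, all estimates are accurate with probability at least $2/3$. In that case, $F\ge0$ forces an output within $R$ iterations.

*3) Cost:* By Lemma 4, the prunable coordinates cost
$$O\!\left(RKd\log(RKd)\Big(1+\frac{d\sigma^2}{\varepsilon^2}\Big)\frac{d^2L^2K^2\Delta^2}{\varepsilon^4}\right)$$
samples. The protected layers cost $O(RK+R^2K^2\sigma^2/\varepsilon^2)$. Since $R=O(L\Delta/\varepsilon^2)$, both are within the stated bound. □
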